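# The Price of Bounding User Contributions for User-Level Differentially Private Polynomial Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rameshwar and Tandon (2025) found the bounding (or clipping) strategy with the least worst-case error for releasing a sample mean under user-level $\varepsilon$-differential privacy (DP), and proposed doing the same for other statistics. We determine how far this approach can go for real-valued polynomial statistics, whose public coefficients may vary across users, when $\varepsilon\le1$ and the samples lie in a $d$-dimensional simplex. We find, up to absolute constants, the largest ratio between the errors of the best bounding strategy and the best private mechanism, over all such statistics and all numbers of users. For quadratic statistics, the ratio is $\varepsilon^{-1/2}$ when $d=1$, and for every $d$ it is given by a balls-and-bins formula. From degree three on, it is $\varepsilon^{-1}$, the same as when nothing is clipped. The lower bounds extend to every mechanism whose expected output is a sum of terms involving boundedly many users each, and the factor $\varepsilon^{-1/2}$ is already lost on a residual sum of squares. For quadratic statistics, a linear program with one public tuning parameter attains the optimal error up to a constant.

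## I. Introduction

This article concerns the release of a statistic under user-level differential privacy [2], which protects all the samples of a user at once. The usual method is to bound each user's contribution, by dropping or clipping samples, and then add noise [3], [4]. Rameshwar and Tandon [1] assess such strategies by their worst-case error over all datasets, which allows for correlated samples and unequal contributions. They identify the best strategy for the sample mean and leave other statistics as future work. In [5] they compute the corresponding errors for the sample variance.

Optimizing over bounding strategies is useful only if the class contains a nearly optimal mechanism. We call the ratio between the error of the best bounding strategy and that of the best $\varepsilon$-DP mechanism the *price of bounding*. We study its largest value over real-valued polynomial statistics of a given degree, for $\varepsilon\le1$. The coefficients may vary across users, as they do when a statistic involves public locations, times or covariates.

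Our main result, Theorem III.1, determines this price up to absolute constants, in every dimension and every degree $r\ge2$. Let $k=\lceil1/\varepsilon\rceil$. For quadratic statistics the price is $k/\Phi(k,d)$, where $\Phi(k,d)$ is the expected largest absolute load when $k$ randomly signed balls are thrown into $d$ bins. For higher degrees it is $k$.

The lower bounds need a number of users that is polynomial in $k$. They also apply to reweighting and subsampling fixed in advance, and to all unbiased mechanisms (Theorem III.2). For scalar samples and Laplace noise, they persist when the strategy is picked from a fixed list after seeing the data, provided that the length of the list is at most a small power of the number of users (Theorem III.3). In Section IV, we close the gap for quadratic statistics by a linear program with a public tuning parameter, and we exhibit the gap in linear regression.

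The mechanisms that beat bounding here are Lipschitz approximations of the statistic, an idea brought to DP in [6], [7]. Cummings and Durfee [8] construct nearly best such approximations for general functions in exponential time, and efficiently for the mean and the variance. Linear programs replace naive truncation for subgraph counts and joins in [7], [9], where the summands are nonnegative. Cancellation in quadratic statistics of i.i.d. data is exploited in [10], [11]. To our knowledge, these works give neither a lower bound against all bounding strategies nor the size of the resulting gap.

## II. Notation and Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. The simplex $\mathcal S_d$ is the convex hull of $0$ and the standard basis vectors $\mathbf e_1,\dots,\mathbf e_d$. The centered Laplace distribution with mean absolute value $b$ is denoted by $\mathrm{Lap}(b)$. A *sign* is a uniform element of $\{-1,1\}$. Define

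$$\Phi(k,d):=\mathbb E\Big\|\sum_{t=1}^k s_t\mathbf e_{c_t}\Big\|_\infty,$$

where the $s_t$ are signs, the $c_t$ are uniform in $[d]$, and all are independent. Conditioning on the first term and using Jensen's inequality gives $\Phi(k,d)\ge1$. Also, $\Phi(k,d)\le k$ and $\Phi(k,1)\le\sqrt k$.

### B. Problem Formulation

We use the data model of [1], rescaled so that the bound on the samples is $U=1$. There are $L$ users, and user $\ell$ holds a public number $m_\ell\ge1$ of samples in $\mathcal S_d$. A dataset is $z=(z_1,\dots,z_L)$, with $z_\ell\in\mathcal X_\ell:=\mathcal S_d^{m_\ell}$. Replacing $z_\ell$ by $w$ gives the dataset $z^{\ell\to w}$. The distance $\mathrm{dist}(z,z')$ is the number of users whose data differ.

A *statistic of degree $r$* is a publicly known real polynomial $f$, of total degree at most $r$, in the coordinates of all the samples.

### C. Differential Privacy

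**Definition II.1.** A mechanism $M$ is user-level $\varepsilon$-DP if $\Pr[M(z)\in A]\le e^\varepsilon\Pr[M(z')\in A]$ for all measurable $A$, whenever $\mathrm{dist}(z,z')=1$. The sensitivity $\Delta_g$ of a real function $g$ is the supremum of $|g(z)-g(z')|$ over such pairs.

The mechanism $g(z)+\mathrm{Lap}(\Delta_g/\varepsilon)$ is $\varepsilon$-DP [12]. Throughout, $0<\varepsilon\le1$ and $k=\lceil1/\varepsilon\rceil$, so that $1\le k\varepsilon\le2$.

### D. The Worst-Case Error Metric

Following [1], the worst-case error of an estimator $\overline f$ of $f$ is

$$E_{\overline f}:=\sup_z|f(z)-\overline f(z)|+\Delta_{\overline f}/\varepsilon .$$

We call the first term the bias. For an arbitrary mechanism, let $R(M):=\sup_z\mathbb E|M(z)-f(z)|$, and let $R^\star(f)$ be the infimum of $R(M)$ over all $\varepsilon$-DP mechanisms. Adding Laplace noise to $\overline f$ gives $R(M)\le E_{\overline f}$. Finally, set

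$$\omega=\omega(f):=\max_{\mathrm{dist}(z,z')\le k}|f(z)-f(z')|.$$

The next lemma is standard. It combines a two-point argument (see, e.g., [13]) with McShane's formula [14].

**Lemma II.1.** We have $\omega/9\le R^\star(f)\le\inf_{\overline f}E_{\overline f}\le3\omega/2$.

*Proof.* Let $z,z'$ attain $\omega$. Applying the DP inequality $k$ times gives $\mathbb E|M(z')-f(z)|\le e^2R(M)$. Hence $\omega\le(e^2+1)R(M)\le 9R(M)$.

For the last inequality, let $g(z)=\inf_{z'}\{f(z')+(\omega/k)\,\mathrm{dist}(z,z')\}$, so that $\Delta_g\le\omega/k$. Changing $j$ users changes $f$ by at most $\lceil j/k\rceil\omega$, and hence $f-\omega\le g\le f$. Take $\overline f=g+\omega/2$. ∎

Thus, the gaps found below are caused neither by Laplace noise nor by the separation of bias and noise in $E_{\overline f}$.

## III. Worst-Case Errors of Bounding Strategies for Polynomial Statistics

### A. On Bounding Strategies and Local Mechanisms

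A strategy in [1] fixes numbers $0\le a\le b\le1$ for each sample, and projects that sample onto $\{x\in\mathcal S_d:a\le\|x\|_1\le b\}$. The choice $a=b=0$ drops the sample. Let $\mathsf B(f)$ be the class of estimators obtained by evaluating $f$ on the projected samples. The price of bounding in degree $r$ is

$$\Pi_r(d,\varepsilon):=\sup\frac{\inf_{\overline f\in\mathsf B(f)}E_{\overline f}}{R^\star(f)},$$

where the supremum is over $L$, the counts $m_\ell$, and nonconstant statistics $f$ of degree $r$. Our lower bounds hold for a much larger class than $\mathsf B(f)$.

**Definition III.1.** A function of the dataset is *$D$-local* if it is a sum of functions that each depend on at most $D$ users. A mechanism $M$ is *$D$-local* if $z\mapsto\mathbb E[M(z)]$ exists and is $D$-local.

For example, apply an arbitrary randomized map to each user's data separately, evaluate any polynomial of degree at most $D$ on the results, and add zero-mean noise whose scale may depend on the data. This mechanism is $D$-local whenever the expectations exist. If $f$ has degree $r$, then all estimators in $\mathsf B(f)$ are $r$-local, as are all unbiased mechanisms for $f$.

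### B. On the Price of Bounding

**Theorem III.1.** For all $d\ge1$ and $0<\varepsilon\le1$,

$$\Pi_2(d,\varepsilon)\asymp\frac{k}{\Phi(k,d)},\qquad\text{and}\qquad\Pi_r(d,\varepsilon)\asymp k\quad\text{for every } r\ge3.$$

The appendix evaluates $\Phi(k,d)$, up to constants, for all $k$ and $d$. In particular, we obtain the following values.

| Dimension | Order of $\Pi_2(d,\varepsilon)$ |
|---|---|
| $d=1$ | $\sqrt k$ |
| $d\ln(2d)\le k$ | $\sqrt{kd/\ln(2d)}$ |
| $d=k\ge3$ | $k\ln\ln k/\ln k$ |
| $d\ge k^2$ | $k$ |

There is no such gap in degree one. There, $\omega$ is the sum of the $k$ largest sensitivities to individual users, and dropping those users gives error at most $2\omega$.

The lower bounds in Theorem III.1 come from the following stronger statement.

**Theorem III.2.** Let $r\in\{2,3\}$, $D\ge r$ and $L\ge(10Dk)^{10D}$, and let the counts $m_\ell$ be arbitrary. There is a statistic $f$ of degree $r$ for which every $D$-local $\varepsilon$-DP mechanism has $R(M)\ge1/(7\varepsilon)$, whereas

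$$R^\star(f)\le6\,\Phi(k,d)\ \text{ if } r=2,\qquad R^\star(f)\le5\ \text{ if } r=3.$$

We prove the upper bound for quadratic statistics first, and then turn to the two theorems.

### C. On Dropping the Most Sensitive Users

**Proposition III.1.** For every statistic $f$ of degree two, dropping a suitable set of users gives an estimator with $E_{\overline f}\le197\,k\,\omega/\Phi(k,d)$.

The proof needs two lemmas. Define the *influence* of user $\ell$ at the dataset $z$ by

$$I_\ell(z):=\max_wf(z^{\ell\to w})-\min_wf(z^{\ell\to w}).$$

**Lemma III.1.** If $f$ has degree two, then $\sum_{\ell\in S}I_\ell(z)\le8\omega$ for every $z$ and every set $S$ of at most $k$ users.

*Proof.* Let $w_\ell$ attain the maximum in $I_\ell(z)$. Replace each $z_\ell$, $\ell\in S$, by $w_\ell$, independently with probability $t$, and let $P(t)$ be the expected value of $f$. Each monomial involves at most two users, so $P$ is a polynomial of degree at most two. Its values on $[0,1]$ differ by at most $\omega$. Therefore

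$$\sum_{\ell\in S}\big(f(z^{\ell\to w_\ell})-f(z)\big)=P'(0)=3\big(P(\tfrac12)-P(0)\big)+\big(P(\tfrac12)-P(1)\big)\le4\omega.$$

Adding the same bound for $-f$ completes the proof. ∎

The second lemma says that, up to a constant, uniformly random basis vectors cancel better than any other i.i.d. symmetric vectors. It is a relative of the cotype inequalities for $\ell_\infty^d$, and its proof uses standard symmetrization arguments [15].

**Lemma III.2.** Let $X_1,\dots,X_k$ be i.i.d. copies of a finitely supported random vector $X\in\mathbb R^d$, and let $s_1,\dots,s_k$ be signs independent of these vectors and of each other. Then

$$\mathbb E\Big\|\sum_ts_tX_t\Big\|_\infty\ge\tfrac14\,\Phi(k,d)\,\mathbb E\|X\|_\infty .$$

*Proof.* Replacing values of $X$ by their negatives where needed, we may assume that some coordinate of $X$ always equals $\|X\|_\infty$. Write $X=v(\theta)$ with $\theta$ uniform on $[0,1]$, and put $v=0$ on $(1,2]$. Let $\theta_1,\dots,\theta_k$ be i.i.d. and uniform on $[0,2]$. Deleting terms from a randomly signed sum cannot increase its expected norm, so it suffices to bound $\mathbb E\|\sum_ts_tv(\theta_t)\|_\infty$ from below.

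Split $[0,1]$ into $d$ sets according to the first coordinate of $v$ that equals $\|v\|_\infty$. Cut each set into pieces of measure $1/d$ and at most one smaller remainder. Complete the remainders using parts of $(1,2]$, and cut up the rest of $(1,2]$ likewise. This gives $2d$ pieces of equal measure. On each piece, one fixed coordinate of $v$ equals $\|v\|_\infty$.

For a piece $J$, let $V_J=\sum_{t:\theta_t\in J}s_tv(\theta_t)$. Multiplying the $V_J$ by fresh independent signs leaves their joint law unchanged. By Jensen's inequality, the expected norm of the sum over these fresh signs is at least each $\|V_J\|_\infty$. Hence

$$\mathbb E\Big\|\sum_JV_J\Big\|_\infty\ge\mathbb E\max_J\Big|\sum_{t:\theta_t\in J}s_t\|v(\theta_t)\|_\infty\Big|\ge\mathbb E\max_Ja_J\Big|\sum_{t:\theta_t\in J}s_t\Big|.$$

Here $a_J$ is the mean of $\|v\|_\infty$ on $J$, and the last step is Jensen's inequality given the signs and the pieces containing the $\theta_t$.

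The final expression is convex and symmetric in $(a_J)$. It therefore does not increase if each $a_J$ is replaced by the average $\frac12\mathbb E\|X\|_\infty$, after which it equals $\frac12\Phi(k,2d)\,\mathbb E\|X\|_\infty$. Merging bins in pairs shows that $\Phi(k,d)\le2\Phi(k,2d)$. ∎

*Proof of Proposition III.1.* Write $\Phi=\Phi(k,d)$ and $N_0=k\lceil4k/\Phi\rceil$. Drop the $N_0$ users with the largest values of $\rho_\ell:=\max_zI_\ell(z)$, or all users if $L\le N_0$. The bias is at most $\lceil4k/\Phi\rceil\omega\le5k\omega/\Phi$. If all users are dropped, we are done. Otherwise the sensitivity is at most $\rho$, the least $\rho_\ell$ among the dropped users. It remains to prove that $\rho\le192\,\omega/\Phi$, and we may assume that $\rho>0$.

For each dropped user, choose $w_\ell,w_\ell'$ such that

$$a_\ell(z):=f(z^{\ell\to w_\ell})-f(z^{\ell\to w'_\ell})$$

has $\max|a_\ell|=\rho_\ell$. Since $f$ has degree two, $a_\ell$ is affine. Moreover, $|a_\ell(z)|\le I_\ell(z)$.

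Write an affine function as $a(z)=a(0)+\sum_\sigma\langle A_\sigma,x_\sigma\rangle$, where $x_\sigma$ runs over all samples, and put $\|a\|_*=|a(0)|+\sum_\sigma\|A_\sigma\|_\infty$. The range of $\langle A_\sigma,\cdot\rangle$ on $\mathcal S_d$ has length at least $\|A_\sigma\|_\infty$, so

$$\max|a|\le\|a\|_*\le3\max|a|.$$

Let $b_\ell=\rho\,a_\ell/\|a_\ell\|_*$. Then $\|b_\ell\|_*=\rho$ and $|b_\ell|\le|a_\ell|$. By Lemma III.1, any signed sum of the $b_\ell$ over at most $k$ distinct users has $\|\cdot\|_*$-norm at most $24\omega$.

Now draw $\ell_1,\dots,\ell_k$ independently and uniformly from the dropped users. Apply Lemma III.2 to each block of coefficients, treating the constant term as a multiple of $\mathbf e_1$. Summing over blocks gives

$$\mathbb E\Big\|\sum_ts_tb_{\ell_t}\Big\|_*\ge\Phi\rho/4.$$

The expected number of draws that repeat an earlier draw is at most $k^2/(2N_0)\le\Phi/8$. Removing these draws leaves distinct users, and so $24\omega\ge\Phi\rho/4-\Phi\rho/8$. ∎

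### D. On Statistics That Defeat Local Mechanisms

In our examples, many users are each influential on some dataset, but few are influential on the same dataset. An estimator with low sensitivity must reduce each user's influence where it is large. A local estimator cannot confine this correction to those datasets, and the corrections for different users add up to a large bias.

To make this precise, fix $N$ distinguished users and $n$ disjoint groups of other users. Let $\mathcal Y=\{0,\mathbf e_1,\dots,\mathbf e_{q-1}\}$, where $2\le q\le d+1$. For $x\in\{0,1\}^N$ and $y\in\mathcal Y^n$, let $z(x,y)$ be the dataset in which all samples of distinguished user $i$ equal $x_i\mathbf e_1$, all samples in group $j$ equal $y_j$, and any remaining samples are zero. With $x$ uniform, put

$$\partial_ih(y):=\mathbb E[h(z(x,y))\mid x_i=1]-\mathbb E[h(z(x,y))\mid x_i=0].$$

**Definition III.2.** A statistic $f$ is *$(N,n,q)$-pivotal* if $\Delta_f\le3$ and, for some choice of users and groups as above, $\max_y|\partial_if(y)|\ge1/2$ for every $i\in[N]$.

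**Lemma III.3.** Let $f$ be $(N,n,q)$-pivotal and of degree $D$, with $N\ge64k^2(nq)^D$. Then every $D$-local estimator with $\Delta_{\overline f}\le1/4$ has bias at least $k$.

*Proof.* Put $h=f-\overline f$. Since $|\partial_i\overline f|\le1/4$, we have $\max_y|\partial_ih(y)|\ge1/4$. Each $\partial_ih$ lies in the span of the functions on $\mathcal Y^n$ that depend on at most $D$ coordinates. This space has dimension

$$V=\sum_{j\le D}\binom nj(q-1)^j\le(nq)^D.$$

Let $\psi_1,\dots,\psi_V$ be an orthonormal basis of the space under the uniform measure. The sum $\sum_a\psi_a(y)^2$ does not depend on the basis, so it is invariant under relabeling the values of any coordinate. It is therefore constant and equal to $V$. By Cauchy–Schwarz, $\mathbb E_y[\partial_ih(y)^2]\ge1/(16V)$.

For fixed $y$, the functions $2x_i-1$ are orthonormal, and their inner products with $h(z(x,y))$ are $\partial_ih(y)/2$. Bessel's inequality gives

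$$\mathbb E_{x,y}\big[h(z(x,y))^2\big]\ge\frac14\sum_i\mathbb E_y\big[\partial_ih(y)^2\big]\ge\frac N{64V}\ge k^2.\qquad∎$$

We next build pivotal statistics with small $\omega$. The union bounds below are of the kind used for list decoding of random codes and for incoherence of random matrices.

**Lemma III.4.** Suppose that $N\ge2k$, $n\ge4k^3\ln(2N)$ and $L\ge2nkN$, and let $q=\min\{d,k^2\}+1$. There are $(N,n,q)$-pivotal statistics $f_2$ and $f_3$, of degrees two and three, with $\omega(f_2)\le4\Phi(k,d)$ and $\omega(f_3)\le3$.

*Proof.* Use groups of $G=kN$ users. On an arbitrary dataset, let $x_i\in[0,1]$ be the first coordinate of the sample average of distinguished user $i$. Let $y_j\in\mathcal S_d$ be the mean of the sample averages of the users in group $j$. Both statistics have the form

$$f=\sum_{i=1}^Nx_i\,g_i(y).$$

Put $d'=q-1$. For independent signs $s_{ij}$ and independent uniform indices $c_{ij}\in[d']$, we take

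$$g_i(y)=\frac1n\sum_{j=1}^ns_{ij}\,(y_j)_{c_{ij}}\ \text{ for } f_2,\qquad g_i(y)=\Big(\frac1n\sum_{j=1}^ns_{ij}\big(2(y_j)_1-1\big)\Big)^2\ \text{ for } f_3.$$

In both cases $|g_i|\le1$, and a user in a group changes $f$ by at most $4N/(nG)\le1/k$. Thus $\Delta_f\le1$.

Also, $\partial_if=g_i$. For $f_2$, set $y_j=\mathbf e_{c_{ij}}$ when $s_{ij}$ equals a most frequent sign in row $i$, and $y_j=0$ otherwise. Then $|g_i(y)|\ge1/2$. For $f_3$, the choice $y_j=\frac12(1+s_{ij})\mathbf e_1$ gives $g_i(y)=1$. Hence both statistics are pivotal.

Changing the distinguished users first and the others afterwards, we get

$$\omega(f)\le K+1,\qquad\text{where } K:=\max_{|S|=k}\ \max_{y\in\mathcal S_d^n}\ \sum_{i\in S}|g_i(y)|.\tag{1}$$

For $f_2$, we have

$$K\le\max_{|S|=k,\ \sigma\in\{\pm1\}^S}\ \frac1n\sum_{j=1}^n\Big\|\sum_{i\in S}\sigma_is_{ij}\mathbf e_{c_{ij}}\Big\|_\infty .$$

For fixed $S$ and $\sigma$, the $n$ norms are independent, lie in $[0,k]$, and have mean $\Phi(k,d')$. By Hoeffding's inequality, $K>\Phi(k,d')+1$ has probability at most $(2N)^ke^{-2n/k^2}<1$. Fix an outcome with $K\le\Phi(k,d')+1$. If $d'=d$, then $\omega(f_2)\le3\Phi(k,d)$. Otherwise $d'=k^2$. The largest load is at most one plus the number of colliding pairs of balls, so $\Phi(k,k^2)\le3/2$ and $\omega(f_2)\le7/2\le4\Phi(k,d)$.

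For $f_3$, write $s_i=(s_{ij})_{j\le n}$. The probability that $|\langle s_i,s_{i'}\rangle|>n/k$ for some $i\ne i'$ is at most $N^2e^{-n/(2k^2)}<1$. Fix an outcome with no such pair. The Gram matrix of any $k$ of the $s_i$ then has operator norm at most $2n$. Consequently $\sum_{i\in S}\langle s_i,v\rangle^2\le2n^2$ for all $v\in[-1,1]^n$, and $K\le2$. ∎

*Proof of Theorem III.2.* Put $t=10Dk$, $n=t^4$, $q=\min\{d,k^2\}+1$ and $N=64k^2(nq)^D$. Then $2N\le t^{6D+2}$. It follows that $4k^3\ln(2N)\le28Dk^3t\le n$ and $2nkN\le t^{10D}$. Take $f=f_r$ from Lemma III.4. The bounds on $R^\star(f)$ follow from Lemma II.1.

Let $M$ be $D$-local and $\varepsilon$-DP, with output law $P_z$ and mean $\mu(z)$. The bias of $\mu$ is at most $R(M)$. For datasets at distance one,

$$|\mu(z')-\mu(z)|=\Big|\int(u-f(z))\Big(\frac{dP_{z'}}{dP_z}(u)-1\Big)\,dP_z(u)\Big|\le(e^\varepsilon-1)R(M).$$

If $\Delta_\mu>1/4$, this gives $R(M)\ge1/(4(e-1)\varepsilon)\ge1/(7\varepsilon)$. Otherwise, Lemma III.3 gives $R(M)\ge k\ge1/\varepsilon$. ∎

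*Proof of Theorem III.1.* For the lower bounds, apply Theorem III.2 with $D=2$ and $D=3$ to the Laplace mechanisms built on $\mathsf B(f)$. For $r=2$, the upper bound follows from Proposition III.1 and Lemma II.1. For any $r$, the unclipped estimator has $E_f=\Delta_f/\varepsilon\le k\omega\le9kR^\star(f)$. ∎

### E. On Choosing a Strategy from the Data

Some mechanisms, such as that of [3], use the data to choose a clipping threshold, and need not be local. We show that a choice from a fixed list does not remove the gap, even if the choice costs no privacy.

**Theorem III.3.** There is an absolute constant $C_0$ with the following property. Let $d=1$, $r\in\{2,3\}$, $D\ge r$, $Q\ge1$ and $L\ge(C_0DQk)^{C_0D}$, and let the counts $m_\ell$ be arbitrary. There is a statistic $f$ of degree $r$ such that:

1. $R^\star(f)\le6\sqrt k$ if $r=2$, and $R^\star(f)\le5$ if $r=3$.
2. For any $D$-local estimators $\overline f_1,\dots,\overline f_Q$, there is a single dataset on which each mechanism $\overline f_\theta+\mathrm{Lap}(\Delta_{\overline f_\theta}/\varepsilon)$ has expected absolute error at least $1/(4\varepsilon)$.

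The proof uses two published results, in which $C_1$ is an absolute constant.

- **Carbery–Wright** [16, Thm. 8]. If $p$ is a polynomial of degree at most $D$ and $Y$ has a log-concave density, then $\Pr[|p(Y)|\le\alpha]\le C_1D\,(\alpha/\|p(Y)\|_{L^2})^{1/D}$.
- **Invariance principle** [17, Thm. 2.1]. Let the $\xi_j$ be independent, with mean zero, variance one and $\mathbb E|\xi_j|^3\le\kappa$. Let $p(\xi)=\sum_{|S|\le D}c_S\prod_{j\in S}\xi_j$ have variance one, with $\sum_{S\ni j}c_S^2\le\eta$ for all $j$. Replacing the $\xi_j$ by independent standard Gaussians changes the distribution function of $p$ by at most $C_1D\kappa^{1/3}\eta^{1/(8D)}$ at every point.

*Proof of Theorem III.3.* Let $C$ be a large absolute integer constant, and put $t=CDQk$, $n=t^4$ and $N=k^2(CDQn)^{10D}$. Then $2N\le t^{52D}$, so Lemma III.4 applies if $C$ and $C_0$ are large enough. Take $f=f_r$. Claim 1 follows from Lemma II.1.

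For claim 2, an estimator with sensitivity above $1/4$ has expected error above $1/(4\varepsilon)$ on every dataset, since its noise is symmetric. We may therefore assume that all sensitivities are at most $1/4$. It suffices to find a dataset on which every $h_\theta=f-\overline f_\theta$ has modulus at least $k$.

For $y\in[0,1]^n$, give each user an independent bit as the common value of that user's samples. The bit is uniform for a distinguished user and has mean $y_j$ in group $j$. Any remaining users hold zeros. Each $h_\theta$ is a multilinear polynomial of degree at most $D$ in these bits. Define $\partial_ih_\theta(y)$ as before, now averaging over the bits in the groups as well. This is a polynomial in $y$ of degree at most $D$, with modulus at least $1/4$ at some vertex of the cube. By Bessel's inequality, the variance $\sigma_\theta^2(y)$ of $h_\theta$ is at least

$$S_\theta(y):=\tfrac14\sum_i\partial_ih_\theta(y)^2.$$

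Let $y$ be uniform on the cube. The orthonormal Legendre polynomial of degree $a$ on $[0,1]$ has square at most $2a+1\le3^a$. Expanding in products of these polynomials and using Cauchy–Schwarz gives $\max p^2\le(3n+3)^D\,\mathbb E[p^2]$ for every $p$ of degree at most $D$. Hence $\mathbb E[S_\theta]\ge N/(64(6n)^D)$.

By Carbery–Wright in degree $2D$, for large $C$ we have $S_\theta(y)\ge N/(CDQn)^{2D}$ except with probability $1/(4Q)$. Also, with probability at least $1/2$, all $y_j$ lie in $[\frac1{4n},1-\frac1{4n}]$. We can therefore fix such a $y$ for which

$$\sigma_\theta\ge k\,(CDQn)^{4D}\quad\text{for all }\theta.$$

The standardized bits have third absolute moments at most $\sqrt{8n}$. Changing one bit changes $h_\theta$ by at most $4$, so the invariance principle applies to $h_\theta/\sigma_\theta$ with $\eta=4/\sigma_\theta^2$. Combining it with Carbery–Wright for Gaussians gives

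$$\Pr[|h_\theta|<k]=O\Big(Dn\,\sigma_\theta^{-1/(4D)}+D\,(k/\sigma_\theta)^{1/D}\Big)=O\Big(\frac1{CQ}\Big).$$

For large $C$, this is less than $1/Q$, and a union bound yields the required dataset. ∎

## IV. Beyond Bounding for Quadratic Statistics

### A. A Linear Programming Estimator

The estimator in Lemma II.1 requires a nonconvex minimization. For quadratic statistics we replace it by a zero-sum game, in the spirit of the inf-sup regularization of Lasry and Lions [18]. Write

$$f(z)=f(0)+\sum_\ell\varphi_\ell(z_\ell)+B(z,z),$$

where $\varphi_\ell(0)=0$, and $B$ is a symmetric bilinear form that couples only distinct users. For $u_\ell\in\mathcal X_\ell$, let

$$\gamma(u_\ell;z_\ell):=\min\{t\in[0,1]:u_\ell\in(1-t)z_\ell+t\mathcal X_\ell\}.$$

For $\tau\ge0$, with $u$ and $v$ ranging over all datasets, define

$$b_\tau(z):=\min_u\max_v\Big\{B(u,v)+\tau\sum_\ell\gamma(u_\ell;z_\ell)-\tau\sum_\ell\gamma(v_\ell;z_\ell)\Big\}.$$

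Let $\varphi_\ell^\tau$ be $\varphi_\ell$ clipped to $[-\tau,\tau]$, and set $f_\tau(z):=f(0)+\sum_\ell\varphi_\ell^\tau(z_\ell)+b_\tau(z)$.

**Theorem IV.1.** Let $f$ have degree two. For every $\tau\ge0$, the estimator $f_\tau$ has sensitivity at most $4\tau$ and can be evaluated by a linear program of size polynomial in $d\sum_\ell m_\ell$. If $\tau\ge8\omega/k$, its bias is at most $16\omega$. In particular, $\tau=8\omega/k$ gives $E_{f_\tau}\le48\omega\le432R^\star(f)$.

The parameter $8\omega/k$ depends only on public information, and privacy holds for any $\tau$. We do not claim that $\omega$ can be computed efficiently for every $f$.

*Proof.* Changing $z_\ell$ affects two values of $\gamma$ in the objective, both of which lie in $[0,1]$. It thus changes $b_\tau$ by at most $2\tau$. It also changes $\varphi_\ell^\tau$ by at most $2\tau$, which proves the sensitivity bound.

The condition $u_\ell-(1-t_\ell)z_\ell\in t_\ell\mathcal X_\ell$ is a system of linear inequalities in $(u_\ell,t_\ell)$, and similarly for $v$. Hence $b_\tau(z)$ is the value of a game over two explicit polytopes, with a payoff that is affine in each player's variables. Dualizing the inner maximization gives the linear program.

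For the bias, note that if any $k$ or fewer of the numbers $a_\ell\ge0$ sum to at most $8\omega\le k\tau$, then fewer than $k$ of them exceed $\tau$. In that case,

$$\sum_\ell(a_\ell-\tau)_+\le8\omega.\tag{2}$$

Since $|\varphi_\ell|\le I_\ell(0)$, Lemma III.1 and (2) show that clipping the $\varphi_\ell$ costs at most $8\omega$. Next, let $a_\ell=\max_w|B(z,z^{\ell\to w}-z)|$. The identity

$$2B(z,z^{\ell\to w}-z)=f(z^{\ell\to w})-f(z)-\varphi_\ell(w)+\varphi_\ell(z_\ell)$$

gives $a_\ell\le\frac12(I_\ell(z)+I_\ell(0))$, so (2) applies to these numbers too. By the definition of $\gamma$,

$$|B(z,v)-B(z,z)|\le\sum_\ell\gamma(v_\ell;z_\ell)\,a_\ell .$$

Choosing $u=z$ therefore gives $b_\tau(z)\le B(z,z)+\sum_\ell(a_\ell-\tau)_+$. Choosing $v=z$ gives $b_\tau(z)\ge B(z,z)-\sum_\ell(a_\ell-\tau)_+$. The total bias is at most $16\omega$. The last claim follows from $1/\varepsilon\le k$ and Lemma II.1. ∎

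### B. An Example from Linear Regression

Suppose that each user holds one response $z_\ell\in[0,1]$ and has public covariates, which form the rows of a matrix $X$. Let $\mathrm{RSS}(z)=\min_\beta\|z-X\beta\|_2^2$. For a single constant covariate, this is the unnormalized sample variance. Other designs attain the largest possible gap for scalar quadratic statistics.

**Proposition IV.1.** For all $0<\varepsilon\le1$ and $D\ge2$, there is a matrix $X$ with $n$ columns and entries in $\{0,\pm1\}$ such that the following holds for $f=\mathrm{RSS}/n$. Every $D$-local $\varepsilon$-DP mechanism has $R(M)\ge1/(7\varepsilon)$, whereas $\tau=40/\sqrt k$ gives $E_{f_\tau}\le240\sqrt k$.

*Proof.* Take $N$, $n$ and the vectors $s_i\in\{\pm1\}^n$ from the proof of Theorem III.2, with $r=2$ and $d=1$. Thus $g_i(y)=\langle s_i,y\rangle/n$, and $K\le2\sqrt k$ in (1). Give distinguished user $i$ the row $s_i$. Give each of the $G$ users in group $j$ the $j$th standard basis vector of $\mathbb R^n$, where we now let $G\to\infty$.

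Put $A=\sum_is_is_i^\top$ and $w=\sum_ix_is_i$. Then $X^\top X=GI+A$ and $X^\top z=Gy+w$, so

$$\mathrm{RSS}(z)=\|z\|_2^2-(Gy+w)^\top(GI+A)^{-1}(Gy+w).$$

Using $(GI+A)^{-1}=I/G-A/G^2+O(G^{-3})$, we obtain, uniformly in $z$,

$$f(z)=\frac{\|z\|_2^2-G\|y\|_2^2}{n}-2\sum_ix_ig_i(y)+\frac{y^\top Ay}{n}+O(1/G).$$

One user changes the first term by at most $3/n$. A user in a group changes the other terms by $O(1/G)$. For large $G$, it follows that $\Delta_f\le3$ and

$$\omega(f)\le3k/n+2K+o(1)\le5\sqrt k.$$

Moreover, $\partial_if=1/n-2g_i+o(1)$, so $f$ is $(N,n,2)$-pivotal. The lower bound follows from Lemma III.3, exactly as in Theorem III.2. The upper bound follows from Theorem IV.1. ∎

## V. Conclusion

We determined, up to constants, how much the optimal bounding strategy can lose against the optimal $\varepsilon$-DP mechanism for real-valued polynomial statistics, when $\varepsilon\le1$. For scalar samples, the loss is of order $\varepsilon^{-1/2}$ in degree two and $\varepsilon^{-1}$ in higher degrees. For quadratic statistics, a linear program with a suitable public parameter removes the loss.

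Our examples use user-dependent coefficients and many users, and we have not optimized the constants or the exponents in $L$. The lower bounds do not cover nonlinear post-processing of noisy releases, or unrestricted data-dependent choices of weights. We leave open whether cubic statistics admit an efficiently computable estimator with error $O(R^\star(f))$.

## References

[1] V. A. Rameshwar and A. Tandon, "Bounding user contributions for user-level differentially private mean estimation," arXiv:2502.04749, 2025.

[2] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh, "Learning with user-level privacy," NeurIPS, 2021.

[3] K. Amin, A. Kulesza, A. Muñoz, and S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," ICML, 2019.

[4] Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, and M. Gruteser, "Algorithms for bounding contribution for histogram estimation under user-level privacy," ICML, 2023.

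[5] V. A. Rameshwar and A. Tandon, "On improving the composition privacy loss in differential privacy for fixed estimation error," arXiv:2405.06261, 2024.

[6] J. Blocki, A. Blum, A. Datta, and O. Sheffet, "Differentially private data analysis of social networks via restricted sensitivity," ITCS, 2013.

[7] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith, "Analyzing graphs with node differential privacy," TCC, 2013.

[8] R. Cummings and D. Durfee, "Individual sensitivity preprocessing for data privacy," SODA, 2020.

[9] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala, "R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys," SIGMOD, 2022.

[10] S. Narayanan, "Private high-dimensional hypothesis testing," COLT, 2022.

[11] K. Chaudhuri, P.-L. Loh, S. Pandey, and P. Sarkar, "On differentially private U statistics," NeurIPS, 2024.

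[12] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[13] H. Asi and J. C. Duchi, "Near instance-optimality in differential privacy," arXiv:2005.10630, 2020.

[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[17] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[18] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, 1998.

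[20] E. V. Slud, "Distribution inequalities for the binomial law," *Ann. Probab.*, vol. 5, 1977.

## Appendix: Evaluating the Largest Signed Load

The following is a signed version of the classical maximum-load estimate. We include a proof that covers all parameters.

**Proposition A.1.** Let $\nu=k/d$ and $\lambda=\ln(2d)$. Then $\Phi(k,d)\asymp\phi$, where

$$\phi=\sqrt{\nu\lambda}\ \text{ if }\nu\ge\lambda,\qquad\phi=\frac{\lambda}{\ln(e\lambda/\nu)}\ \text{ if }\nu<\lambda.$$

*Proof.* Each signed load has moment generating function at most $\exp(\nu(\cosh\theta-1))$. Hence $\Phi\le(\lambda+\nu(\cosh\theta-1))/\theta$ for all $\theta>0$. Choosing $\theta=\sqrt{\lambda/\nu}$ in the first case and $\theta=\ln(e\lambda/\nu)$ in the second gives $\Phi\le4\phi$.

For bounded $d$, the lower bound follows from $\Phi\ge\mathbb E|\sum_ts_t|/d\ge\sqrt{k/2}/d$. Assume now that $d$ is large, and let $T_c$ be the number of balls in bin $c$. Symmetrization gives $\mathbb E\max_c|T_c-\nu|\le2\Phi$. The events $\{T_c\ge j\}$ are pairwise negatively correlated [19]. If $\Pr[T_1\ge j]\ge1/d$, the second moment method shows that one of them occurs with probability at least $1/2$, and so

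$$\Phi\ge(j-\nu)/4.\tag{3}$$

Suppose that $\nu\ge\lambda/100$, and take $j=\lceil\nu+\frac12\sqrt{\nu\lambda}\rceil\le k$. Slud's inequality [20] states that, for $p\le1/4$ and integers $kp\le j\le k$, the tail $\Pr[\mathrm{Bin}(k,p)\ge j]$ is at least the standard Gaussian tail at $(j-kp)/\sqrt{kp(1-p)}$. With $p=1/d$, this argument is at most $\sqrt\lambda$, so the tail exceeds $1/d$ for large $d$. By (3), $\Phi\ge\sqrt{\nu\lambda}/8\ge\phi/80$.

Suppose finally that $\nu<\lambda/100$, which implies $\nu\le\phi/17$. If $\phi\le8$, use $\Phi\ge1$. Otherwise $k>\sqrt d$, because $k\le\sqrt d$ forces $\phi\le2$. Thus $j=\lfloor\phi/4\rfloor$ satisfies $\phi/8\le j\le\lambda\le k$, and

$$\Pr[T_1=j]\ge(\nu/j)^je^{-2\nu}\ge e^{-\lambda/4-\lambda/50}\ge1/d.$$

Since $j-\nu\ge\phi/16$, (3) gives $\Phi\ge\phi/64$. ∎
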